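# Variational Deep Structural Equations Converge To Direct Adjustment For Their Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep structural equations, including the causal effect variational autoencoder, model a confounder as a latent variable and are fit by maximizing an evidence lower bound (ELBO). They are meant to remove the bias left by adjusting directly for noisy proxies. We determine what they estimate at the global optimum. Suppose the treatment is discrete, the prior and encoder are Gaussian, and the fitted treatment and outcome probabilities do not degenerate to zero. We prove that whenever the ELBO approaches the log-likelihood of the true distribution, the causal estimate converges to direct adjustment, whatever the networks and the latent dimension. For a broad class of distributions, this value is the supremum of the ELBO once the latent dimension exceeds the number of continuous proxies. In that regime the method is consistent if and only if direct adjustment is already correct, even when the model is well specified and the effect is identifiable. The cause is the variational approximation: the exact likelihood has no such preference. For the sub-sampled multi-modal ELBO, a near-perfect bound forces direct adjustment for arbitrary decoders and proxies of any dimension.

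## 1 Introduction

Causal inference from observational data requires adjusting for confounders, and these are often measured only indirectly. Consider the effect of a drug that is mostly given to frail patients. Frailty is not recorded, but laboratory values and scans carry noisy information about it. Comparing treated and untreated patients with the same records, which we call *direct adjustment*, leaves a bias, because the treated patients are still frailer on average.

Deep latent variable models promise to remove this bias. The causal effect variational autoencoder (CEVAE) [2] fits a generative model with a latent confounder and intervenes in the fitted model. Deshpande et al. [1] extend this approach to unstructured data with deep Gaussian and deep multi-modal structural equations (DGSEs and DMSEs). Their guarantees assume either that the joint law of the confounder and the data has been recovered, or that the equations are linear. Experiments show both successes [1, 2] and failures [3], and Rissanen and Marttinen [3] single out consistency as an essential open question.

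We answer this question for global optimization of the population objective with unrestricted networks. The mechanism is the following. To improve on direct adjustment, a model must keep some uncertainty about the treatment probability after seeing the proxies. Conditioning on a discrete treatment then makes the posterior non-Gaussian, which the ELBO penalizes. We show that no choice of networks and no number of extra latent dimensions can avoid the penalty. A model that merely copies the proxies into its latent space pays nothing in the limit.

**Contributions.** (1) We prove that a nearly perfect ELBO forces direct adjustment, uniformly over networks and latent dimensions. (2) We deduce the estimand of CEVAE and DGSE, and a necessary and sufficient condition for their consistency. (3) We extend the first result to the DMSE objective with arbitrary decoders. (4) We show by examples that the main hypotheses are needed.

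## 2 Background

**Notation.** We observe $W=(X,T,Y)$ with law $P$, and write $S=(T,Y)$. The treatment takes values in any finite set, so it may be a vector of genotypes. We write $\gamma$ for the standard Gaussian measure or density in any dimension, and TV for total variation distance.

**Deep Structural Equations.** A model with latent variable $z\in\mathbb R^d$ has density
$$p(z,x,t,y)=\gamma(z)\,p(x|z)\,h(t,y|z),\qquad h(t,y|z)=\pi_t(z)\,p(y|z,t).$$
We call $\pi_t$ and $p(y|z,t)$ the *heads*. The outcome head is either categorical or $\mathcal N(g_t(z),\tau^2)$ with $\tau$ fixed. All categorical probabilities are positive, as with a softmax.

The proxy decoder is *standard* if $X=(V,U)$, with $V\in\mathbb R^D$ and $U$ in a finite set, and
$$p(x|z)=p(u|z)\prod_{k=1}^D\mathcal N\big(v_k;\mu_k(z),\sigma_k^2(z)\big).$$
This is the factorized architecture of [2] and [1, Appendix B], with Gaussian and categorical coordinates. All functions of $z$ may be arbitrary measurable functions.

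**Variational Learning.** An encoder $q(z|w)$ is a nondegenerate Gaussian whose mean and covariance are arbitrary measurable functions of $w$. This includes products of Gaussian experts. A *fit* is a pair $(p,q)$, and its *deficit* is
$$\Delta=\mathrm{KL}\big(P(w)q(z|w)\,\|\,p(z,w)\big).$$
When $\mathbb E\log P(W)$ is finite, the population ELBO equals $\mathbb E\log P(W)-\Delta$.

## 3 Causal Effect Estimation At The Optimum Of The ELBO

### 3.1 Task Definition

The model predicts the result of an intervention by
$$p(y|x,\mathrm{do}(t))=\int p(y|z,t)\,p(z|x)\,dz. \tag{1}$$
Direct adjustment predicts $P(y|x,t)$. This is also the target of regression and propensity score methods that treat $X$ as the confounder. The *correction* made by the model is
$$\mathrm{Corr}=\sum_t\mathbb E_P\,\mathrm{TV}\big(p(\cdot|X,\mathrm{do}(t)),\,P(\cdot|X,t)\big).$$
For a binary treatment and $Y\in[0,1]$, it bounds the mean absolute difference between the two estimates of the individual treatment effect (ITE), and hence the difference between the average effects (ATE). We ask how large the correction can be when the deficit is small.

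A sequence of models is *non-saturating* if, for $Z\sim\gamma$, each $1/\pi_t(Z)$ is bounded in probability along the sequence, and so is each $1/p(y|Z,t)$ when the outcome is categorical. This is a property of the fitted models. Clipping their logits guarantees it.

## 4 Properties Of Variational Deep Structural Equations

### 4.1 A Tight Bound Leaves No Correction

**Theorem 1.** *Fix $D\ge0$, the finite alphabets and $\tau$. Let $(p_n,q_n)$ be non-saturating fits to data laws $P_n$, with standard decoders and arbitrary latent dimensions $d_n$. For a Gaussian outcome head, assume that $Y$ is bounded in probability under $P_n$. If $\Delta_n\to0$, then*
$$\mathbb E_{p_n}\big|\pi_t(Z)-p_n(t|X)\big|\to0\ \text{ for every }t,\qquad\text{and}\qquad \mathrm{Corr}_n\to0 .$$

The proof is in Appendix A. It assumes no smoothness or injectivity, and no bounds on the variances.

For categorical outcomes and head probabilities at least $\kappa$, the theorem says that $\mathrm{Corr}\le\omega(\Delta)$ for a function with $\omega(0+)=0$ that depends only on $D$, $\kappa$ and the alphabets. A given correction therefore has a positive cost in nats, which added capacity cannot remove.

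CEVAE and DGSE approximate $p(z|x)$ in (1) by averaging $q(z|x,s)$ over an auxiliary estimate of $P(s|x)$. If that estimate is consistent in mean total variation, the approximation error vanishes with $\Delta$ by Pinsker's inequality. The conclusion then holds for the reported estimate too.

### 4.2 The Estimand

Call $P$ *regular* if $D\ge1$, $\mathrm{KL}(P_V\|\gamma)<\infty$, $P(t|x)\ge\kappa$ for some $\kappa>0$, and one of the following holds:

- $Y$ is categorical and $P(y|x,t)\ge\kappa$;
- $Y|x,t\sim\mathcal N(G_t(x),\tau_0^2)$, with $G_t$ bounded and $\tau_0\ge\tau$.

**Theorem 2.** *If $P$ is regular and $d\ge D+1$, there are non-saturating fits with standard decoders, ReLU networks and diagonal encoders such that $\Delta_n\to0$.*

The proof is in Appendix C. It adapts the small-noise construction of Dai and Wipf [5] to diagonal encoders and mixed data. Together, the two theorems give our main result.

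**Theorem 3.** *Let $P$ be regular and $d\ge D+1$. Every non-saturating sequence of fits with standard decoders whose ELBO tends to its supremum satisfies $\mathrm{Corr}_n\to0$, and such sequences exist. Their predictions converge in mean total variation to the true $P(y|x,\mathrm{do}(t))$ if and only if*
$$P(y|x,\mathrm{do}(t))=P(y|x,t)\quad\text{for all }t\text{ and almost all }x .$$

**Proof:** Regularity makes $\mathbb E\log P(W)$ finite, and by Theorem 2 this value is the supremum of the ELBO. Every maximizing sequence therefore has $\Delta_n\to0$. Theorem 1 identifies the limit of its predictions as $P(y|x,t)$. ∎

The theorem has a positive side. If the proxies suffice for adjustment, for example because an image determines the confounder, then the method is consistent and surplus latent dimensions do no harm. Otherwise the method retains all the bias of direct adjustment.

### 4.3 The Multi-Modal Objective

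Now let $X=(X_1,\dots,X_m)$ with $m\ge2$, and let $p(x|z)=\prod_jp(x_j|z)$, where the factors are arbitrary densities. They may be flows or language models. Following [4], a DMSE sums ELBOs over the full set of modalities, each single modality and some random subsets $\mathcal M$. Its encoders are
$$q_{\mathcal M}(z|x_{\mathcal M},s)\propto\gamma(z)\,\tilde q(z|s)\prod_{j\in\mathcal M}\tilde q(z|x_j), \tag{2}$$
with Gaussian experts $\tilde q$. We read each term as the usual ELBO for $(X_{\mathcal M},S)$, with deficit $\Delta_{\mathcal M}$. The total deficit is at least
$$\Delta^{\rm sub}=\Delta_{\{1,\dots,m\}}+\sum_j\Delta_{\{j\}}.$$

**Theorem 4.** *Let $T$ and $Y$ take values in fixed finite sets. For any non-saturating sequence of multi-modal models with Gaussian encoders $q_{\mathcal M}$, if $\Delta^{\rm sub}_n\to0$ then $\mathrm{Corr}_n\to0$. The data law, the latent dimension, the number of modalities and their spaces may all vary with $n$.*

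*For encoders of the form (2), the same holds when $p(z|x)$ in (1) is replaced by $q(z|x)\propto\gamma(z)\prod_j\tilde q(z|x_j)$, as in [1, Eq. (7)].*

The proof is in Appendix B.

## 5 Synthetic Demonstrations

### 5.1 A Well-Specified Model With Three Views

Let $Z\sim\mathcal N(0,1)$ and $X_j=\lambda Z+\xi_j$ for $j=1,2,3$, with $\lambda>0$ and independent standard Gaussian noise. Given $Z$, draw $T\sim\mathrm{Ber}(\pi(Z))$ and $Y\sim\mathrm{Ber}(g(Z))$ independently. Here $\pi$ and $g$ are strictly increasing, with values in $[\kappa,1-\kappa]$.

The treatment has no effect. This is identifiable among models with such proxies and arbitrary heads: covariances determine $\lambda$, and Gaussian deconvolution determines the heads. Yet $P$ is regular, so in the setting of Theorem 3 the estimated ITE converges to
$$\frac{\mathrm{Cov}(\pi(Z),g(Z)\mid x)}{P(T=1|x)\,P(T=0|x)}>0 .$$
The method reports a positive effect for every individual. By Theorems 1 and 2, the true model is strictly suboptimal even with its best Gaussian encoder.

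**Products of Experts.** The limit is the same for a DMSE trained on the full-set ELBO alone. Write $\mathrm{Cov}(X)=O\,\mathrm{diag}(\ell)\,O^\top$ with $O$ orthogonal. Use the decoder $\mathcal N(f(z),\sigma^2I)$ with $f(z)=O\,\mathrm{diag}(\sqrt{\ell-\sigma^2})\,z$, and the heads $P(s|X=f(z))$. This model has the correct law of $X$. Its posterior $p(z|x)$ is a diagonal Gaussian with mean linear in $x$, so it has the form (2). With this encoder,
$$\Delta=\mathbb E\log\frac{P(S|X)}{P(S|f(Z))}\to0\quad\text{as }\sigma\to0.$$
Theorem 1 therefore applies to all non-saturating maximizing sequences.

**Sub-Sampling.** A model that ignores $z$ and fits only the marginals of $S$ and each $X_j$ has $\Delta_{\mathcal M}\le\sum_jI(X_j;Z)\le3\lambda^2/2$ for every $\mathcal M$. Clipped fits that score at least as well on the sub-sampled objective therefore have $\Delta^{\rm sub}\to0$ as $\lambda\to0$. By Theorem 4, the fraction of the bias that they remove tends to zero.

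### 5.2 The Hypotheses Are Needed

**Proposition 5.** *Let $T$ and $Y$ be binary. In (a)–(c), let $P$ be any regular law.*

*(a) If the treatment head may saturate, then for any $b_0,b_1\in(0,1)$ there are fits with $\Delta_n\to0$ and*
$$\mathbb E_{p_n}[Y|\mathrm{do}(t)]\to\mathbb E[Y\mathbf 1_{T=t}]+b_tP(T\ne t).$$
*These limits fill the interior of Manski's no-assumptions bounds [12].*

*(b) If only the outcome head may saturate, there are fits with $\Delta_n\to0$ and zero causal effect.*

*(c) Let $H$ be any finite-valued variable coupled with $W$ so that $P(s|x,H)$ is bounded below. There are non-saturating models with $\mathrm{KL}(P\|p_n)\to0$ and $p_n(y|\mathrm{do}(t))\to\mathbb E\,P(y|X,H,t)$.*

*(d) Theorem 1 is false if $D$ may grow with $n$.*

Part (c) shows that the likelihood is indifferent among many confounded explanations of the data. The Gaussian encoder is what selects direct adjustment. Part (d) shows that Theorem 4 needs the single-modality terms. The proof is in Appendix D.

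## 6 Related Work

**Deep Latent Variable Models For Causal Inference.** The closest work is that of Rissanen and Marttinen [3]. They prove consistency of a linear CEVAE with one latent dimension on jointly Gaussian data. When the proxies in such data are exactly duplicated, they construct one sequence with diverging ELBO that converges to direct adjustment. They also observe direct adjustment experimentally, and hypothesize that complicated proxy distributions produce it. Theorem 3 proves that, with a discrete treatment, it occurs for every regular distribution and every non-saturating maximizing sequence. Wu and Fukumizu [9] prove consistency for a different model, with a conditional prior, under the assumption that the bound is tight. Identification from proxies is studied in [10, 11].

**Variational Autoencoders.** Dai and Wipf [5] show that a Gaussian VAE can become tight as its decoder noise vanishes. Shekhovtsov et al. [6], using a theorem of Arnold and Strauss [7], characterize exactly tight exponential-family VAEs. Their approximate version concerns finite spaces with posteriors bounded below, and they note that small-noise sequences escape it. Appendix A.3 is an approximate form of their argument that survives both vanishing noise and growing latent dimension. Reizinger et al. [8] study the variational gap as an inductive bias for disentanglement.

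## 7 Discussion

**Choosing The Latent Dimension.** Deshpande et al. [1, Appendix G] leave this choice open. Our results show that the population ELBO cannot guide it when direct adjustment is biased. For regular data, any model that makes a nonzero correction is beaten by a $(D+1)$-dimensional model that makes almost none. A correction seen in practice must come from saturation or from an imperfect bound, for instance through a bottleneck, a variance floor or incomplete optimization.

**Limitations.** The proof uses compactness and gives no rate for $\omega$, so the cost of a correction may be small. Discreteness of the treatment matters, since a jointly Gaussian linear model is exactly tight. We do not characterize the maximizers when the optimal deficit is positive, as it can be with a narrow bottleneck, a misspecified outcome head or the sub-sampled objective.

## 8 Conclusion

With a discrete treatment, Gaussian variational inference charges a deep structural equation model for any confounding that its proxies leave unresolved. Given enough capacity and non-saturating heads, the optimum avoids this charge by adjusting directly for the proxies. It recovers the causal effect exactly when direct adjustment does.

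## Appendix A. Proof Of Theorem 1

We suppress the index $n$. Random variables are drawn from the model $p$ unless stated otherwise, and $o_P,O_P$ refer to $n\to\infty$.

Pinsker's inequality gives $\mathrm{TV}(P,p)\to0$ for the laws of $W$. With a Gaussian head it follows that $Y$, and hence $g_T(Z)$, is $O_P(1)$. Since
$$\Pr(|g_t(Z)|>M,\ \pi_t(Z)\ge\eta)\le\eta^{-1}\Pr(|g_T(Z)|>M),$$
non-saturation gives $g_t(Z)=O_P(1)$ for every $t$.

### A.1 The Log-Likelihood Is Nearly Quadratic

The function $Q_w(z)=\log[p(w)q(z|w)/\gamma(z)]$ is a polynomial of degree at most two in $z$. Recall that $\int(\sqrt f-\sqrt g)^2\le\mathrm{KL}(f\|g)$. Both $p(w)q(z|w)$ and $p(z,w)$ are therefore within Hellinger distance $\sqrt\Delta$ of $P(w)q(z|w)$. The triangle inequality gives
$$\mathbb E\Big(\sqrt{e^{Q_W(Z)}/p(W|Z)}-1\Big)^2\le4\Delta, \tag{3}$$
$$\iint\gamma(z)\,\big|e^{Q_w(z)}-p(w|z)\big|\,dw\,dz=2\,\mathbb E\,\mathrm{TV}\big(q(\cdot|W),p(\cdot|W)\big)\le4\sqrt\Delta. \tag{4}$$

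### A.2 Rigidity In Every Latent Dimension

We first prove an exact statement in one variable, and then transfer it to all dimensions.

**Lemma 6.** *Let $R_1,\dots,R_N$ and $A_k,B_k$ ($k\le D$) be real trigonometric polynomials, with $A_k>0$ almost everywhere. If*
$$\sum_ie^{R_i}=\prod_kA_k^{1/2}e^{-B_k^2/(2A_k)}\quad\text{almost everywhere},$$
*then every difference $R_i-R_j$ is constant.*

**Proof:** We use a classical fact: if rational functions $r_i$ have nonconstant pairwise differences, then the $e^{r_i}$ are linearly independent over the rational functions, on any interval.

To see this, normalize a shortest relation as $1+\sum_{i\ge2}c_ie^{r_i-r_1}=0$. Its derivative is a shorter relation, so each of its terms vanishes. Thus $c_i'/c_i=(r_1-r_i)'$. The right side has no residues, whereas the left side has a nonzero residue at each complex zero or pole of $c_i$. So $c_i$ and $r_1-r_i$ are constant, a contradiction.

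Now substitute $\tan(\theta/2)$ as the variable, which makes trigonometric polynomials rational, and square the identity:
$$\sum_{i,j}e^{R_i+R_j}=\Big(\prod_kA_k\Big)e^{r},\qquad r=-\sum_kB_k^2/A_k .$$
Group the exponents that differ by constants. The coefficients on the left are positive and cannot cancel. Hence every $R_i+R_j$ differs from $r$ by a constant. Taking $i=j$ proves the claim. ∎

For each $n$, let $\mathcal F$ be a σ-field for which $W$ is measurable. Given $\mathcal F$, let $Z,\tilde Z$ be independent draws from $p(\cdot|W)$. A *quadratic* means a polynomial in $z$ of degree at most two with $\mathcal F$-measurable coefficients. The *test outcomes* are all values of $y$ in the categorical case, and two nonrandom values $y_n\in[0,1]$, $y_n'\in[2,3]$ in the Gaussian case.

**Lemma 7.** *Assume $\Delta\to0$, and $g_t(Z)=O_P(1)$ in the Gaussian case. Let $\rho_k>0$ and $\varepsilon_k$ ($k\le D$) be $\mathcal F$-measurable random functions of $z$ such that $\rho_k(Z)$, $1/\rho_k(Z)$ and $\varepsilon_k(Z)$ are $O_P(1)$. Put $\Lambda=\prod_k\rho_ke^{-\varepsilon_k^2/2}$. Suppose there are quadratics $A_k,B_k,R_{uty}$ such that, at $z=Z$,*
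$$\rho_k^2=A_k+o_P(1),\qquad\rho_k\varepsilon_k=B_k+o_P(1), \tag{5}$$
$$\Lambda\,p(u|z)\,h(t,y|z)=e^{R_{uty}}+o_P(1) \tag{6}$$
*for all $k,u,t$ and test outcomes $y$. Then $\pi_t(Z)-\pi_t(\tilde Z)=o_P(1)$. For categorical outcomes, also $h(s|Z)-h(s|\tilde Z)=o_P(1)$.*

**Proof:** By (4) we may instead draw $Z,\tilde Z$ from the Gaussian $q(\cdot|W)$. Let $\bar z$ be its mean. Suppose the claim fails. Then, along a subsequence, $\mathbb E\,b(Z,\tilde Z)\ge\eta>0$, where $b\in[0,1]$ is the absolute value of one of the differences in the statement.

*Step 1: restrict to one ellipse.* As in the Maurey–Pisier rotation argument [13], put
$$Z(\theta)=\bar z+(Z-\bar z)\cos\theta+(\tilde Z-\bar z)\sin\theta .$$
Given $\mathcal F$, the pair $(Z(\theta),Z(\theta+\pi/2))$ has the law of $(Z,\tilde Z)$ for every $\theta$. Each quadratic becomes a trigonometric polynomial of degree at most two, whatever the latent dimension.

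Let $\xi(\theta)$ be the sum of the absolute errors in (5) and (6) at $Z(\theta)$. Let $\zeta(\theta)$ be the sum of all $\rho_k,1/\rho_k,|\varepsilon_k|$, and in the Gaussian case $|g_t|$, at $Z(\theta)$. Put $b(\theta)=b(Z(\theta),Z(\theta+\pi/2))$, and let $\langle\cdot\rangle$ denote the average over $\theta$. For $i\ge1$, choose $M_i$ with $\Pr(\zeta(0)>M_i)\le\eta4^{-i}/8$ for all $n$. Fubini's theorem and Markov's inequality give three statements:

- $\langle b\rangle\ge\eta/2$ with probability at least $\eta/2$;
- $\langle\xi\wedge1\rangle\le8\eta^{-1}\mathbb E[\xi(0)\wedge1]$ with probability at least $1-\eta/8$;
- $\langle\mathbf 1_{\zeta>M_i}\rangle\le2^{-i}$ for all $i$, with probability at least $1-\eta/8$.

For each $n$, fix one realization where all three hold. We now have deterministic functions of $\theta$. The errors tend to zero in measure, $\zeta$ is bounded in measure, and $\langle b\rangle\ge\eta/2$.

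*Step 2: pass to the limit.* We take subsequences freely. Suppose trigonometric polynomials of degree at most two have diverging coefficient norms. After normalization they converge to a nonzero polynomial, so their absolute values diverge almost everywhere. This has two consequences:

- a sequence that is bounded in measure has a convergent subsequence;
- if $e^{R}$ is bounded in measure, a subsequence converges almost everywhere to zero or to the exponential of a trigonometric polynomial.

Thus $A_k$ and $B_k$ converge to trigonometric polynomials $A_k^\infty$ and $B_k^\infty$. We have $A_k^\infty>0$ almost everywhere, because $1/\rho_k$ is bounded in measure. Therefore, in measure,
$$\Lambda\to\Lambda^\infty=\prod_k(A_k^\infty)^{1/2}e^{-(B_k^\infty)^2/(2A_k^\infty)}>0 .$$
Each left side of (6) converges in measure to zero or to the exponential of a trigonometric polynomial. In the categorical case these terms sum to $\Lambda$.

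In the Gaussian case we use instead the terms $\alpha_{ut}=\Lambda\,p(u|z)\,\pi_t(z)$, which also sum to $\Lambda$. We may assume that $y_n$ and $y_n'$ converge. The two test outcomes give limits for $\alpha_{ut}\mathcal N(y_n;g_t,\tau^2)$ and $\alpha_{ut}\mathcal N(y_n';g_t,\tau^2)$. If either limit is zero, then $\alpha_{ut}\to0$, since $g_t$ is bounded in measure. Otherwise their log-ratio
$$\tau^{-2}(y_n'-y_n)\big(g_t-(y_n+y_n')/2\big)$$
converges to a trigonometric polynomial. Then so does $g_t$, and $\alpha_{ut}$ converges to the exponential of a trigonometric polynomial.

*Step 3: conclude.* In both cases, summing the terms expresses $\Lambda^\infty$ as a finite sum of exponentials of trigonometric polynomials. By Lemma 6, each term divided by $\Lambda$ converges in measure to a constant. Summing these ratios shows that $\pi_t$ converges to a constant, as does $h(s|\cdot)$ in the categorical case. Hence $\langle b\rangle\to0$, a contradiction. ∎

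### A.3 Standard Decoders Satisfy The Hypotheses

Draw $(Z',W)$ from the model. For $k\le D$ and $i=1,2$, let $W^{ki}$ be $W$ with $V_k$ replaced by a fresh draw $V_k^{i}$ from $\mathcal N(\mu_k(Z'),\sigma_k^2(Z'))$. Let $\mathcal F$ be generated by all these variables, and put
$$\rho_k(z)=\frac{\sigma_k(Z')}{\sigma_k(z)},\qquad\varepsilon_k(z)=\frac{V_k-\mu_k(z)}{\sigma_k(z)},\qquad a_{ki}=\frac{V_k^{i}-V_k}{\sigma_k(Z')}.$$
The pair $(a_{k1},a_{k2})$ has a fixed nondegenerate Gaussian law, and $\varepsilon_k(Z)$ is standard Gaussian.

Fix $k$ and $i$, drop them from the notation, and write $W^*=W^{ki}$. The pair $(W,W^*)$ is exchangeable, and
$$L(z):=\frac{p(W^*|z)}{p(W|z)}=\exp\big(-a\rho(z)\varepsilon(z)-a^2\rho(z)^2/2\big). \tag{7}$$

*Step 1: the posteriors given $W$ and $W^*$ overlap.* Fix $\eta>0$. Choose $M$ with $\Pr(|\varepsilon(Z)|>M)\le\eta^2$ and $\Pr(|a|>M)\le\eta$.

Given $W$, the point $Z'$ is a posterior draw. So the posterior mass of $\{z:\sigma(z)\ge\sigma(Z')\}$ is below $2\eta$ with probability at most $2\eta$. By Markov's inequality, the posterior mass of $\{|\varepsilon|>M\}$ exceeds $\eta$ with probability at most $\eta$. Hence, with probability at least $1-4\eta$, the set $G=\{\rho\le1,\ |\varepsilon|\le M\}$ satisfies
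$$p(G|W)\ge\eta\qquad\text{and}\qquad L\ge c:=e^{-3M^2/2}\ \text{ on }G .$$
On this event $p(W^*)/p(W)=\int L\,dp(\cdot|W)\ge c\eta$. By exchangeability, $p(W)/p(W^*)\ge c\eta$ also holds with probability at least $1-4\eta$. When both events occur,
$$p(z|W^*)=L(z)\,p(z|W)\,\frac{p(W)}{p(W^*)}\ge c^2\eta\,p(z|W)\quad\text{on }G.$$
The overlap $\int p(z|W)\wedge p(z|W^*)\,dz$ is then at least $c^2\eta^2$. By (4), the Gaussians $q(\cdot|W)$ and $q(\cdot|W^*)$ have overlap at least $c^2\eta^2/2$, with probability at least $1-8\eta-o(1)$.

*Step 2: overlapping Gaussians have bounded divergence.* This is the quantitative form of the Feldman–Hájek dichotomy. After an affine change of variables, the two Gaussians are $f=\mathcal N(0,I)$ and $f^*=\mathcal N(\beta,\mathrm{diag}\,\ell)$. Then
$$-\log\int\sqrt{ff^*}=\sum_j\Big[\tfrac12\log\frac{1+\ell_j}{2\sqrt{\ell_j}}+\frac{\beta_j^2}{4(1+\ell_j)}\Big],$$
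$$\mathrm{KL}(f\|f^*)=\tfrac12\sum_j\Big[\frac1{\ell_j}-1+\log\ell_j+\frac{\beta_j^2}{\ell_j}\Big].$$
A lower bound on the overlap bounds the first sum. Its terms are nonnegative, so all $\ell_j$ lie in a fixed compact subset of $(0,\infty)$. On that set each term of the second sum is at most a constant times the corresponding term of the first, because both variance terms vanish only at $\ell_j=1$, and exactly to second order. The resulting bound does not involve the dimension. Therefore
$$K:=\mathrm{KL}\big(q(\cdot|W)\,\|\,q(\cdot|W^*)\big)=O_P(1).$$

*Step 3: transfer from $(Z,W)$ to $(Z,W^*)$.* Let $E$ be a sequence of sets of pairs $(z,w)$ with $p(E)\to0$, and let $E^*$ be the section at $W^*$. Since $W^*$ has the model law, $p(E^*|W^*)=o_P(1)$. By (4), $q(E^*|W^*)=o_P(1)$. The data processing inequality gives
$$q(E^*|W)\,\log\frac1{q(E^*|W^*)}\le K+\log2 .$$
So $q(E^*|W)=o_P(1)$, and by (4) again $\Pr((Z,W^*)\in E)=\mathbb E\,p(E^*|W)\to0$. Thus any function that is $o_P(1)$ or $O_P(1)$ at $(Z,W)$ has the same property at $(Z,W^*)$.

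*Step 4: proof of (5).* Apply Step 3 to the standardized residual of coordinate $k$. It shows that $\varepsilon(Z)+a\rho(Z)=O_P(1)$, and hence $\rho(Z)=O_P(1)$. The pair $(Z,Z')$ is exchangeable, so $1/\rho(Z)=O_P(1)$ as well.

By (3), $\log p(W|Z)=Q_W(Z)+o_P(1)$. By Step 3 the same holds with $W^*$ in place of $W$. Subtracting and using (7), we find that for $i=1,2$,
$$a_{ki}\,\rho_k\varepsilon_k+\tfrac12a_{ki}^2\,\rho_k^2=Q_W-Q_{W^{ki}}+o_P(1)\quad\text{at }z=Z.$$
This is a linear system for $\rho_k\varepsilon_k$ and $\rho_k^2$. Its matrix is $\mathcal F$-measurable, almost surely invertible, and has a law that does not depend on $n$. Solving the system gives (5).

*Step 5: proof of (6).* Inequality (4) can be written as
$$\sum_{u,t}\int\mathbb E\,\bigg|\frac{e^{Q_{V,u,t,y}(Z)}}{p(V|Z)}-p(u|Z)\,h(t,y|Z)\bigg|\,dy\le4\sqrt\Delta .$$
For categorical outcomes the integral is a sum, so each expectation tends to zero. For Gaussian outcomes we can choose $y_n\in[0,1]$ and $y_n'\in[2,3]$ at which they all do.

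Now $\Lambda(z)=C\,p(V|z)$, where $C=\prod_k\sqrt{2\pi}\,\sigma_k(Z')$ is $\mathcal F$-measurable. Multiplying by $\Lambda(Z)=O_P(1)$ gives (6), with $R_{uty}=Q_{V,u,t,y}+\log C$.

### A.4 From Rigidity To Direct Adjustment

Lemma 7 gives $\pi_t(Z)-\pi_t(\tilde Z)=o_P(1)$ for independent posterior draws given $W$. We need the same for independent draws given $X$ alone. The first law of $(X,Z,\tilde Z)$ has, relative to the second, the density
$$\int\frac{h(s|z)\,h(s|\tilde z)}{p(s|x)}\,ds\ \ge\ \Big(\int\sqrt{h(s|z)\,h(s|\tilde z)}\,ds\Big)^2,$$
by the Cauchy–Schwarz inequality. In the categorical case the right side is at least $h(s_0|z)h(s_0|\tilde z)$ for any fixed $s_0$. In the Gaussian case it is at least
$$\pi_t(z)\,\pi_t(\tilde z)\,e^{-(g_t(z)-g_t(\tilde z))^2/(4\tau^2)}.$$
Both $Z$ and $\tilde Z$ have marginal law $\gamma$. By non-saturation, the reciprocal of the density is therefore $O_P(1)$ under the second law, and $o_P(1)$ statements transfer to that law. Jensen's inequality now gives
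$$\mathbb E\big|\pi_t(Z)-p(t|X)\big|\to0. \tag{8}$$
In the categorical case, the same argument gives $\mathbb E|h(s|Z)-p(s|X)|\to0$.

Next, $1/p(t|X)=O_P(1)$, because $\Pr(p(t|X)\le\eta^2)\le\Pr(\pi_t(Z)\le\eta)+\eta$. The laws $p(y|x,\mathrm{do}(t))$ and $p(y|x,t)$ are mixtures of the same kernel over $p(z|x)$ and $p(z|x,t)$ respectively. Hence
$$\mathrm{TV}\big(p(\cdot|X,\mathrm{do}(t)),\,p(\cdot|X,t)\big)\le\frac{\mathbb E\big[\,|\pi_t(Z)-p(t|X)|\ \big|\ X\big]}{2\,p(t|X)}=o_P(1).$$
Moreover,
$$\mathbb E\big[p(t|X)\,\mathrm{TV}(p(\cdot|X,t),P(\cdot|X,t))\big]\le2\,\mathrm{TV}(p,P)\to0.$$
So the bounded integrand in the definition of Corr is $o_P(1)$ under $p$, and hence under $P$. This proves Theorem 1. ∎

## Appendix B. Proof Of Theorem 4

Define $Q^{\mathcal M}$ as in Appendix A.1 for the data $(X_{\mathcal M},S)$, and put $r_{\mathcal M}=e^{Q^{\mathcal M}(Z)}/p(X_{\mathcal M},S|Z)$. Summing (3) over the full set and the singletons shows that the maximum of $|\log r_{\mathcal M}|$ over these sets is $o_P(1)$.

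By conditional independence, the proxy decoders cancel in the identity
$$h(s|z)^{m-1}=\frac{\prod_jp(x_j,s|z)}{p(x,s|z)} .$$
Consider the quadratic
$$R_s=\frac1{m-1}\Big(\sum_jQ^{\{j\}}_{X_j,s}-Q^{\{1,\dots,m\}}_{X,s}\Big).$$
It satisfies $|R_S(Z)-\log h(S|Z)|\le3\max_{\mathcal M}|\log r_{\mathcal M}|=o_P(1)$.

Given $(X,Z)$, the event $S=s$ has probability $h(s|Z)$, whose reciprocal is $O_P(1)$. So $h(s|Z)=e^{R_s(Z)}+o_P(1)$ for every fixed $s$. Lemma 7 applies with $\mathcal F=\sigma(W)$, $D=0$, $\Lambda=1$ and no factor $p(u|z)$. Neither that lemma nor Appendix A.4 uses the form of the proxy decoder, so $\mathrm{Corr}\to0$.

For encoders of the form (2), $R_s$ equals $\log\tilde q(\cdot|s)$ up to a term that does not depend on $z$. Hence
$$q(z|X)\propto q(z|W)\,e^{-R_S(z)}.$$
By Lemma 7, non-saturation and (4), $R_S(Z)-R_S(\tilde Z)=o_P(1)$ for independent draws from $q(\cdot|W)$.

A polynomial $F$ of degree at most two in a Gaussian vector satisfies $\|F\|_k\le(k-1)\|F\|_2$ for $k\ge2$ [14, Chapter 5]. Apply this with $k=4$ to $R_S(Z)-R_S(\tilde Z)$, conditionally on $W$. The Paley–Zygmund inequality then shows that the standard deviation $\nu$ of $R_S$ under $q(\cdot|W)$ is $o_P(1)$. Expanding the exponential and using the same moment bounds gives
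$$\mathbb E_q\big|e^{-(R_S-\mathbb E_qR_S)}-1\big|\le\sum_{k\ge1}(e\nu)^k=o_P(1).$$
Thus $q(\cdot|X)$ and $q(\cdot|W)$ are at total variation distance $o_P(1)$. So are $q(\cdot|W)$ and $p(\cdot|W)$, by (4). Finally,
$$\mathbb E\,\mathrm{TV}\big(p(\cdot|W),p(\cdot|X)\big)=\tfrac12\sum_s\mathbb E\,|h(s|Z)-p(s|X)|\to0$$
by the remark after (8). Replacing $p(z|x)$ by $q(z|x)$ therefore changes Corr by $o(1)$. ∎

## Appendix C. Proof Of Theorem 2

We first treat categorical outcomes, with $d=D$ and measurable functions in place of networks. Unused latent coordinates can be left at the prior. Finiteness of $\mathrm{KL}(P_V\|\gamma)$ implies that $\mathbb E|V|^2<\infty$ and that $J=\mathbb E\log[P(X)/\gamma(V)]$ is finite. Fix $\eta\in(0,1)$.

*Step 1: charts.* Partition $\mathbb R^D$, up to a null set, into finitely many open boxes $C$. Put $w_{Cu}=P(V\in C,U=u)$, and ignore cells with $w_{Cu}=0$. Relative entropy is the limit of its values on refining partitions that generate the Borel sets. We can therefore arrange that
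$$\sum_{C,u}w_{Cu}\log\frac{w_{Cu}}{\gamma(C)}\ge J-\eta. \tag{9}$$
Choose $a$ with $\gamma((-a,a))=1-\eta$. Split $(-a,a)$ into open intervals $I_{Cu}$ of Gaussian measure $(1-\eta)w_{Cu}$. Let $\varphi_{Cu}:C\to I_{Cu}\times\mathbb R^{D-1}$ be the coordinatewise increasing map between the normalized Gaussian measures on these two boxes. Its Jacobian is diagonal, and
$$\gamma(\varphi_{Cu}(v))\det\varphi_{Cu}'(v)=\gamma(v)\,\frac{(1-\eta)w_{Cu}}{\gamma(C)}. \tag{10}$$

Choose compact boxes $K_{Cu}\subset C$, and call the sets $K_{Cu}\times\{u\}$ *good pieces*. Split the remainder of the proxy space into two pieces by the sign of $v_1$. On these use the charts $v\mapsto v\pm(a+1,0,\dots,0)$, with the sign of $v_1$.

We now have finitely many pieces, whose images are at pairwise distance more than $2\delta$ for some $\delta>0$. The chart on piece $i$ extends to a coordinatewise, bi-Lipschitz, $C^1$ bijection $\varphi_i$ of $\mathbb R^D$.

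*Step 2: the fit.* Within distance $\delta$ of the image of piece $i$, set $f(z)=\varphi_i^{-1}(z)$. If the piece is good, let $u(z)$ be its label. Wherever they are still undefined, set $f=0$ and give $u(z)$ a fixed value. Define the fit as follows:

- $V|z\sim\mathcal N(f(z),\sigma^2I)$;
- $U|z$ equals $u(z)$ with probability $1-\eta$, and is uniform otherwise;
- $h(s|z)=P(s\mid V=f(z),U=u(z))$;
- for $x$ in piece $i$, the encoder draws $Z=\varphi_i(v)+\sigma\varphi_i'(v)\,\xi$ with $\xi\sim\gamma$.

The encoder is diagonal. The terms in $\log\sigma$ cancel in the deficit, which leaves
$$\Delta=\mathbb E\log\frac{P(X)}{\gamma(Z)\det\varphi_i'(V)}+\Big(\frac{\mathbb E|V-f(Z)|^2}{2\sigma^2}-\frac D2\Big)-\mathbb E\log p(U|Z)+\mathbb E\log\frac{P(S|X)}{h(S|Z)}. \tag{11}$$

*Step 3: limits.* Let $\sigma\to0$, and then let the compact boxes exhaust their cells. The probability of the remainder then tends to zero. Outside an event $\{|\xi|>c/\sigma\}$, we have $f(Z)=\varphi_i^{-1}(Z)$. That event has probability $O(e^{-c'/\sigma^2})$ and $f$ has linear growth, so its contribution to (11) vanishes. We take the four terms in turn.

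1. On the remainder, the limiting integrand of the first term is bounded by $|\log(P(X)/\gamma(V))|+C_a(1+|V|)$, which is integrable. By (9) and (10), the term therefore has limit at most $\eta-\log(1-\eta)$.
2. The vector $(\varphi_i^{-1}(Z)-V)/\sigma$ tends to $\xi$, and its norm is at most a constant times $|\xi|$. So the second term tends to zero.
3. The third integrand is bounded for fixed $\eta$, and its limiting expectation is at most $-\log(1-\eta)$.
4. Given $x$, the density of $\varphi_i^{-1}(Z)$ at $v'$ is at most $C\sigma^{-D}e^{-|v'-v|^2/(C\sigma^2)}$. By Lebesgue's differentiation theorem, for every bounded measurable $\Psi$,
$$\Psi(f(Z),u(Z))\to\Psi(X)\quad\text{in probability on the good pieces}. \tag{12}$$
The fourth integrand is bounded by $2\log(1/\kappa)$, so this term tends to zero.

Hence $\Delta$ can be made smaller than $2\eta-2\log(1-\eta)$, and $\eta$ is arbitrary.

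*Step 4: Gaussian outcomes.* Add a latent coordinate $z_0$ and set
$$g_t=G_t(f(z),u(z))+\sqrt{\tau_0^2-\tau^2}\,z_0.$$
Encode $z_0$ by its Gaussian posterior in the equation $y-G_t(x)=\sqrt{\tau_0^2-\tau^2}\,z_0+\mathcal N(0,\tau^2)$. The last term of (11) becomes
$$\mathbb E\log\frac{P(T|X)}{\pi_T(Z)}+\frac{\mathbb E\big(G_T(X)-G_T(f(Z),u(Z))\big)^2}{2\tau^2},$$
which tends to zero by (12).

*Step 5: networks.* In each fit above, the logits and log-variances are bounded and the means have linear growth. Each such function is an almost everywhere limit of ReLU networks obeying a common bound of the same kind. Replace first the decoders and heads, using that $Z$ has a density, and then the encoder. The deficit converges by dominated convergence. The logits of the heads can be kept in $[\log\kappa,0]$, so the resulting fits are non-saturating. ∎

## Appendix D. Proof Of Proposition 5

**(a)** Run the construction of Appendix C with the label $(U,T)$ in place of $U$, so that $z$ carries a label $t(z)$. Let the treatment head give $t(z)$ probability $1-\eta$. Let the outcome head be $P(y|f(z),u(z),t)$ if $t=t(z)$, and $\mathrm{Ber}(b_t)$ otherwise. The same estimates give $\Delta\to0$. In the model,
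$$\mathbb E_p[Y|\mathrm{do}(t)]=\mathbb E_p[Y\mathbf 1_{T=t}]+b_t\,p(T\ne t)+O(\eta),$$
and $\mathrm{TV}(p,P)\to0$ gives the claim.

**(b)** Use the label $(U,Y)$ instead. Let the outcome head give $y(z)$ probability $1-\eta$, regardless of $t$. Set $\pi_t(z)=P(t|f(z),u(z),y(z))$, which is at least $\kappa^2$. Again $\Delta\to0$, and the treatment has no effect in the model.

**(c)** Start from the models of Appendix C. Use one more latent coordinate to draw $H$ from $P(H|f(z),u(z))$, and use the heads $P(s|f(z),u(z),H)$. The law of $W$ is unchanged, so $\mathrm{KL}(P\|p)\to0$. Moreover,
$$p(y|\mathrm{do}(t))=\int\Psi(f(z),u(z))\,\gamma(z)\,dz,\qquad\Psi(x)=\mathbb E[P(y|X,H,t)\mid X=x].$$
The law of the encoded $Z$ in Appendix C tends to $\gamma$ in total variation. So (12) gives the limit $\mathbb E\Psi(X)$.

**(d)** This example is a truncated form of Pólya–Gamma augmentation [15]. Let $c_k=\pi(k-\frac12)$, so that $\cosh z=\prod_{k\ge1}(1+z^2/c_k^2)$. Given $Z\sim\mathcal N(0,1)$, draw the following independently:

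- $T,Y\in\{\pm1\}$, each with probabilities $e^{\pm Z}/(2\cosh Z)$;
- $V^{(k)}\sim\mathcal N\big(0,(1+Z^2/c_k^2)^{-1}I_4\big)$ for $k\le n$.

Let $P_n$ be the resulting law of the data. The models are non-saturating and have zero causal effect. Put
$$\Omega=\sum_{k\le n}\frac{|V^{(k)}|^2}{c_k^2},\qquad\psi(z)=2\sum_{k>n}\log\Big(1+\frac{z^2}{c_k^2}\Big).$$
The posterior is
$$p(z|W)\propto\exp\big((T+Y)z-(1+\Omega)z^2/2-\psi(z)\big).$$
Let $q$ be the Gaussian obtained by deleting $\psi$. Since $\psi\ge0$ and $\mathbb E_qZ^2\le5$,
$$\Delta\le\mathbb E\,\mathbb E_q\psi\le10\sum_{k>n}c_k^{-2}\to0.$$

On the other hand, $\mathbb E\Omega\le2$ and $p(z|X)\propto\cosh^2(z)\,e^{-(1+\Omega)z^2/2-\psi(z)}$. On the event $\Omega\le4$, which has probability at least $1/2$, the quantity $\mathrm{Cov}(T,Y|X)=\mathrm{Var}(\tanh Z|X)$ is therefore bounded below uniformly in $n$. Direct adjustment reports an effect bounded away from zero on this event, so $\mathrm{Corr}_n\not\to0$. ∎
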